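# Worst-case complexity of probability estimation by weighted support vector machines

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang et al. (2008) estimate a class probability from the labels that weighted support vector machines assign to an input as the class weight runs through a grid of size $m$. These labels are monotone in the weight for the Bayes rule, but need not be so for a sample. This article shows that they can be as complicated as the output of a Boolean circuit, even for the Gaussian kernel on the real line and any fixed, sufficiently small penalty parameter. Away from the ends of the grid, the truth table of any circuit is the label sequence of a sample whose size is linear in that of the circuit. The solution path in the weight can therefore have exponentially many pieces. When $m$ is given in binary, computing the probability estimate to within $1/4-\epsilon$ is NP-hard for any fixed rational penalty parameter at most $\epsilon/120$, and the exponent of $m$ in exhaustive search is optimal under the strong exponential time hypothesis. By contrast, about $\log_2m$ fits give an error of at most $1/4$. The examples are worst-case samples with extremely close inputs.

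*Some key words:* Boolean circuit; Gaussian kernel; Lower bound; NP-hardness; Solution path; Weighting.

## 1. INTRODUCTION

With cost $\pi$ on the negative class and $1-\pi$ on the positive class, the Bayes rule is $\operatorname{sign}\{p(x)-\pi\}$, where $p(x)=\operatorname{pr}(Y=1\mid X=x)$. Wang et al. (2008) turn this into an estimator of $p(x)$ by locating the weight at which a fitted classifier changes its label. Since the fitted label may change more than once, they scan a whole grid of weights and average the last weight with a positive label and the first with a negative label. For support vector machines they also derive a piecewise linear solution path in $\pi$, intended to make the scan about as cheap as a single fit. This leaves open how long the path can be, and whether any algorithm can avoid the scan.

Paths in the class weights have also been studied by Bach et al. (2006), Karasuyama et al. (2012) and Shin et al. (2014), and Lee & Scott (2010) add constraints that force the classifiers to be nested. The closest lower bound concerns the path in the penalty parameter (Hastie et al., 2004). Gärtner et al. (2012) show that this path can have exponentially many pieces, and Mairal & Yu (2012) prove an analogue for the lasso. Both examples are in the tradition of Klee & Minty (1972) and Murty (1980), and both use linear models whose dimension grows with the sample size $n$. They do not apply to the Gaussian kernel on the line, whose Gram matrix has only $n-1$ free parameters. Moreover, a long path implies neither that a predicted label changes often nor that the estimate is hard to compute by other means.

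In this article, we construct univariate samples on which the Gaussian support vector machine reads the binary digits of $\pi$ and evaluates a prescribed circuit on them. For any fixed, sufficiently small penalty parameter, this gives $2^{\Omega(n)}$ changes of label at one input, and lower bounds for every algorithm that approximates the estimate on a fine grid. To our knowledge, neither result was previously available.

The idea of making a parametric or pivoting problem carry out a computation appears in Fearnley & Savani (2015), Disser & Skutella (2019) and Sugishita & Carvalho (2025), for linear programmes that can be designed freely. Our extraction of digits is the classical nonrestoring division. The new ingredient is a realization of this arithmetic in which only the inputs and their labels are chosen.

## 2. ESTIMATION

### 2.1. Weighted support vector machines

Let $(x_i,y_i)\in\mathbb R\times\{-1,1\}$, $i=1,\dots,n$, be a sample. Put $K(x)=\exp(-x^2)$ and $K_x=K(\cdot-x)$, and let $\|\cdot\|$ be the norm of the associated reproducing kernel Hilbert space. Other bandwidths follow by rescaling, and higher dimensions by placing the inputs on a line. The weighted support vector machine $\hat f_\pi$ minimizes

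$$
n^{-1}\sum_{i=1}^nS(y_i)\{1-y_if(x_i)\}_++\frac\lambda2\|h\|^2 \tag{1}
$$

over $f=b+h$, where $b\in\mathbb R$, $S(1)=1-\pi$ and $S(-1)=\pi$. The intercept need not be unique, and our results hold for every choice of minimizer.

Write $\Lambda=n\lambda$. By the Karush–Kuhn–Tucker conditions, $f$ is a minimizer if and only if there are numbers $q_i$ with

$$
\Lambda h=\sum_iq_iK_{x_i},\qquad\sum_iq_i=0,\qquad q_i\in G_{y_i}\{f(x_i)\}. \tag{2}
$$

Here $G_y(v)$ is $\{yS(y)\}$ if $yv<1$, is $\{0\}$ if $yv>1$, and is the closed interval between these two values if $yv=1$. We call $q_i$ the charge of observation $i$. Charges are nonincreasing in the fitted value:

$$
(q-q')(v-v')\le0\qquad\text{for }q\in G_y(v),\ q'\in G_y(v'). \tag{3}
$$

### 2.2. The bracketing estimate

Let $\pi_j=j/m$ for $j=0,\dots,m$, and take $\operatorname{sign}(0)=1$. The estimate of Wang et al. (2008) is $\hat p(x)=(\pi^*+\pi_*)/2$, where

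$$
\pi^*=\max[\pi_j:\operatorname{sign}\{\hat f_{\pi_j}(x)\}=1],\qquad\pi_*=\min[\pi_j:\operatorname{sign}\{\hat f_{\pi_j}(x)\}=-1].
$$

We assume throughout that both classes are present. The label is then positive at $\pi=0$ and negative at $\pi=1$.

## 3. SOLUTION PATH FOR THE GAUSSIAN KERNEL

### 3.1. Label sequences

A circuit $\Phi$ of size $N$ has $k\ge1$ input nodes followed by $N-k\ge1$ two-input NAND gates, the last being the output. For $0\le j<2^k$, let $\Phi(j)=1$ if the circuit accepts the $k$ binary digits of $j$, and $\Phi(j)=-1$ otherwise.

THEOREM 1. *For each $0<\epsilon<1/4$ there is a constant $C_\epsilon$ with the following property. Let $\Phi$ be a circuit of size $N$ with $k$ inputs, and let $m=2^k$. For every sufficiently small $\lambda_0>0$, there are a sample of $n\le C_\epsilon N$ observations with distinct real inputs and a point $x_0$ such that*

$$
\operatorname{sign}\{\hat f_{\pi_j}(x_0)\}=\Phi(j)
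$$

*whenever $\epsilon\le\pi_j\le1-\epsilon$ and $\lambda_0\le\lambda\le\epsilon/120$. For these $j$, the value $\hat f_{\pi_j}(x_0)$ is nonzero, and it has modulus at least $1$ when $\lambda=\lambda_0$. The conclusions persist under sufficiently small perturbations of the inputs and of $x_0$.*

The bound on $n$ does not involve $\lambda_0$, so any fixed $\lambda\le\epsilon/120$ is covered. With $\epsilon=1/8$ this includes $\lambda=10^{-3}$, the lower end of the tuning range of Wang et al. (2008).

COROLLARY 1. *Fix $0<\epsilon<1/4$ and $0<\lambda\le\epsilon/120$. For every $k\ge1$, there is a univariate sample of size $O(k)$ for which the label at some input changes at least $2^k$ times as $\pi$ increases, and every piecewise linear solution path has at least $2^k$ pieces.*

The order of the exponent is optimal. Once each observation is assigned to one of the three cases defining $G_y$, the conditions (2) are linear in $(\pi,b,q)$. Hence $3^n$ intervals, each carrying an affine family of minimizers, always suffice to cover $[0,1]$.

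Theorem 1 also applies to the grid size recommended by Wang et al. (2008).

COROLLARY 2. *Fix $\epsilon$ and $\lambda$ as in Corollary 1, and let $m$ be a sufficiently large power of two. Every sequence of signs on the grid points in $[\epsilon,1-\epsilon]$ is the label sequence at some input for some univariate sample with $\lfloor n^{1/2}\rfloor=m$.*

### 3.2. Size of the oscillations

Theorem 1 gives margins of at least one only for very small $\lambda$. Some such restriction is necessary.

THEOREM 2. *For the Gaussian kernel, any sample, any $x$ and any $0<t_0<\dots<t_l<1$,*

$$
\sum_{j=1}^l\{\hat f_{t_j}(x)-\hat f_{t_{j-1}}(x)\}_+\le(8/\lambda)^{1/2}.
$$

Thus, for fixed $\lambda$, most of the changes in Corollary 1 have exponentially small amplitude. They still matter for $\hat p$, which uses only signs. The proof uses concavity of the optimal value, as in the approximate path bounds of Giesen et al. (2012), with an additional argument for the intercept.

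## 4. COMPUTING THE ESTIMATE

Consider the problem of computing $\hat p(x)$ from a univariate sample with rational inputs, a rational $x$, and $m$, all written in binary. The strong exponential time hypothesis (Impagliazzo & Paturi, 2001) asserts that, for every $\eta>0$, there is a clause width for which satisfiability of conjunctive normal forms in $\nu$ variables cannot be decided in time $O\{2^{(1-\eta)\nu}\}$.

THEOREM 3. *Fix $0<\epsilon<1/4$ and a rational $0<\lambda\le\epsilon/120$.*

(i) *It is NP-hard to compute $\hat p(x)$ to within $1/4-\epsilon$.*

(ii) *Under the strong exponential time hypothesis, there is no $\eta>0$ for which this can be done in time $m^{1-\eta}$ times a polynomial in the input length.*

At an error of $1/4$ the scan becomes unnecessary. With $\lceil\log_2m\rceil$ fits, bisection finds a $j$ with a positive label at $\pi_j$ and a negative label at $\pi_{j+1}$. Then $\pi_j\le\pi^*\le1-1/m$ and $0\le\pi_*\le\pi_{j+1}$, so $\hat p(x)$ is within $1/4$ of $\pi_j/2+1/4$.

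In the hard instances, $m$ is exponential in a power of $n$. Theorem 3 therefore concerns fine grids, and does not bound the cost when $m=\lfloor n^{1/2}\rfloor$.

The hardness comes from the use of the extremes $\pi^*$ and $\pi_*$. An alternative is the proportion of positive labels among $\pi_1,\dots,\pi_m$, as in Langford & Zadrozny (2005). It is within $1/(2m)$ of $\hat p(x)$ when the labels are monotone. For any sample, fits at $O(\epsilon^{-2})$ random weights estimate it to within $\epsilon$ with any fixed confidence.

## 5. CONSTRUCTION

### 5.1. A scalar recursion

Fix integers $r\ge8$ and $L\ge r$, and put $c=2L^2$. A programme of length $T$ is a composition $F=\phi_T\circ\dots\circ\phi_1$ of maps

$$
\phi_t(s)=s+\min\{\max(-cs,u_t^-),u_t^+\},\qquad-L^3\le u_t^-\le0\le u_t^+\le L^3. \tag{4}
$$

We call a step saturated if it adds $u_t^-$ or $u_t^+$; otherwise it multiplies $s$ by $1-c$. A programme can be lengthened by identity steps, for which $u_t^\pm=0$.

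LEMMA 1. *Let $\Phi$ be a circuit of size $N$ with $k$ inputs, and let $m=2^k$. There are a number $\mu\ge L^{-10N}$ and a programme of length at most $2N+3$, with rational parameters computable in time polynomial in $N$ and $\log L$, such that the following hold for $1/r\le j/m<1$.*

(i) *If $\Phi(j)=-1$, then $F(j/m)\le-\mu/2$.*

(ii) *If $\Phi(j)=1$ and no $\lfloor2\log_2L\rfloor$ consecutive digits among the $k$ digits of $j$ are all equal, then $F(j/m)=\mu/2$.*

### 5.2. The training sample

Given a programme, put

$$
\rho=e^{-L^2},\qquad J=2T+1,\qquad I=\{-J-1,\dots,J\},\qquad M=6r(T+1),
$$

and choose $0<\delta\le\rho^{4J}$. The sample consists of a chain of tight clusters and three output clusters.

For each $\ell\in I$, chain cluster $\ell$ has centre $\ell L$. It contains $2r$ negative observations at the centre and $6r^2+2$ positive observations, placed as follows.

(a) If $\ell=0$, all the positive observations are at $\delta/(2r)$.

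(b) If $\ell=2t$ with $1\le t\le T$, then for each of $\Delta=\delta\rho^{2t}u_t^-$ and $\Delta=\delta\rho^{2t}u_t^+$, there are $3r^2$ at $\ell L+\Delta/(2r)$ and one at $\ell L+\Delta/(2r)+\Delta$.

(c) Otherwise they are all at the centre.

Let $\kappa=0.5436\ldots$ be the real root of $\kappa^3+\kappa^2+\kappa=1$, so that $1+\kappa^4=2\kappa$. Define $a>0$ by $K(a)=\kappa$, and put $z=JL+2+\lceil\log(1/\delta)\rceil$. The two outer output clusters, at $z\pm a$, each contain $M(r-2)$ positive and $2M$ negative observations. The middle output cluster, at $z$, contains one positive and $3Mr-1$ negative observations.

To locate $x_0$, let $h_0=(K_{z-a}-2K_z+K_{z+a})/(1-\kappa)$. Then

$$
h_0(z+s)=-2e^{-s^2}\{1-\kappa\cosh(2as)\}/(1-\kappa).
$$

This function equals $-2$ at $s=0$, vanishes at $s=\pm a$, and has positive derivative on $(0,a)$. Let $x_0=z+a_0$ be the point of $(z,z+a)$ at which $h_0=-1$.

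Finally, each input and $x_0$ may be moved arbitrarily by at most $\delta^2$. This allows the inputs to be distinct and rational.

The sample size satisfies $n\le58r^2(T+1)$. We assume that

$$
L\ge T\ge T_0,\qquad\delta^{3/2}/n\le\lambda\le1/(30r), \tag{5}
$$

where $T_0$ is a large constant. Then $\Lambda\le M/3$, and the number

$$
\pi^\dagger=1-\frac2r-\frac{\Lambda}{(1-\kappa)Mr}
$$

satisfies $\pi^\dagger-\delta^{1/4}\ge1-3/r$.

LEMMA 2. *There is a $T_0$, depending only on $r$, such that under (5)*

$$
|\hat f_\pi(x_0)/H-F(\pi)|\le\rho^{1/2}\qquad(1/r\le\pi\le\pi^\dagger-\delta^{1/4}).
$$

*Here $H=B\delta\rho^{J+1}/\Lambda$, where $B$ does not depend on $\pi$ and exceeds an absolute positive constant.*

LEMMA 3. *There is a $T_0$, depending only on $r$ and $\lambda$, such that under (5) we have $\hat f_\pi(x_0)<0$ for $\pi^\dagger+\delta^{1/4}\le\pi\le1$.*

The mechanism behind Lemma 2 is as follows. The hinge loss holds $f$ at $1$ in every chain cluster. Cluster $0$ creates a disturbance proportional to $\pi$, which travels along the chain and is multiplied by about $-\rho$ at each site. In a cluster of type (b), positive charge moves to the side on which $f$ is lower, and this applies one step of (4) to the disturbance. What reaches the end of the chain shifts the intercept, and the output clusters convert that shift into the label at $x_0$.

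## APPENDIX

### Proofs

*Proof of Lemma 1.* Let $\xi_g\in\{-1,1\}$ be the value of node $g$, with $1$ meaning true. The inputs satisfy $j/m=\sum_{g\le k}2^{-g-1}(1+\xi_g)$. If gate $g$ has parents $g'$ and $g''$, then $1-\xi_{g'}-\xi_{g''}$ lies in $\{-1,1,3\}$ and has sign $\xi_g$. It therefore equals $2\xi_g+\tilde\xi_g$ for some $\tilde\xi_g\in\{-1,1\}$.

List $\xi_1,\dots,\xi_k,\xi_{k+1},\tilde\xi_{k+1},\dots,\xi_N,\tilde\xi_N$ as $\zeta_1,\dots,\zeta_P$, where $P\le2N$. Put $\alpha_g=2^{-k}16^{k-g}$ and $\mu=\alpha_{N+1}c^{-P}/4$, so that $\mu\ge L^{-10N}$. Regarding the signs as formal variables, define

$$
\begin{aligned}
\Psi={}&\Big\{j/m-\sum_{g\le k}2^{-g-1}(1+\xi_g)\Big\}+\sum_{g=k+1}^N\alpha_g(1-\xi_{g'}-\xi_{g''}-2\xi_g-\tilde\xi_g)\\
&+\alpha_{N+1}(\xi_N-1)-\mu .
\end{aligned}
$$

Collect terms to write $\Psi=j/m-\omega_0-\sum_{i=1}^P\omega_i\zeta_i$. The coefficients $\omega_i$ are positive and do not depend on $j$. We have $\omega_0<1$; also $\omega_i\le2^{-g}$ if $\zeta_i$ is input $g$, and $\omega_i\le3\alpha_g$ if $\zeta_i$ belongs to gate $g$.

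Let $\Psi_i$ be the value of $\Psi$ when $\zeta_1,\dots,\zeta_i$ take their true values and the others are zero. Thus $\Psi_P=\alpha_{N+1}\{\Phi(j)-1\}-\mu$. We claim that $\Psi_{i-1}$ has sign $\zeta_i$.

Suppose that $\zeta_i$ is input $g$. The term in braces is then $\sum_{d=g}^k2^{-d-1}\xi_d$, which has sign $\xi_g$ and modulus at least $2^{-k-1}$. The other terms total at most $2^{-k}/5+\mu\le2^{-k-2}$ in modulus, proving the claim. If no $R=\lfloor2\log_2L\rfloor$ consecutive digits are all equal, the term in braces has modulus at least $2^{-g-R}$. In that case $c|\Psi_{i-1}|\ge2^{-g}\ge\omega_i$.

Suppose that $\zeta_i$ belongs to gate $g$. The term in braces and the terms of earlier gates vanish. The term of gate $g$ has sign $\zeta_i$ and modulus at least $\alpha_g$, and the rest total at most $\alpha_g/4$. The claim follows, and $c|\Psi_{i-1}|\ge\omega_i$ always holds.

The programme begins with $(u^-,u^+)=(-\omega_0,0)$. Since $c\ge r$, this sends $j/m$ to $\Psi_0$. It continues with $(-\omega_i,\omega_i)$ for $i=1,\dots,P$. Let $s$ be the result, so that $|s|\le3$, and let $d$ be the number of these $P$ steps that are unsaturated. If $d=0$, the claim gives $s=\Psi_P$ by induction. The digit condition in (ii) ensures that $d=0$.

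In general, $j/m$, $\omega_0-\mu$ and $\omega_1,\dots,\omega_P$ are integer multiples of $\alpha_{N+1}$. Hence

$$
s\in\alpha_{N+1}\mathbb Z-(1-c)^d\mu .
$$

If $d\ge1$, then $2\mu\le(c-1)^d\mu\le\alpha_{N+1}/4$, so $|s|\ge2\mu$. It follows that $|s|\ge2\mu$ in case (i), whatever the value of $d$, while $s=-\mu$ in case (ii).

The next step, $(-3c,0)$, sends $s$ to $\min\{s,(1-c)s\}$. This is at most $-2\mu$ in case (i) and equals $-\mu$ in case (ii). The last step, $(0,3\mu/2)$, adds $3\mu/2$ in both cases. $\square$

From now on, $\tilde O(y)$ denotes a quantity bounded in modulus by $L^{CT}y$. The constant $C$ depends only on $r$, except in the proofs of Lemma 3 and Theorem 3, where it may also depend on $\lambda$. Since $L\ge T\ge T_0$, any term $\tilde O(\rho^\eta)$ with fixed $\eta>0$ is arbitrarily small when $T_0$ is large.

We have $n=\tilde O(1)$, $\Lambda=\tilde O(1)$ and $|q_i|\le1$. Every input is within $\tilde O(\delta)$ of its cluster centre. At the distances separating the chain from the output clusters, $K$ and $K'$ are $O(\delta^2)$.

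For a minimizer $f=b+h$, let $v_-,v_0,v_+$ be its values at $z-a,z,z+a$, and let $Q_-,Q_0,Q_+$ be the total charges of the corresponding clusters. Put $v=(v_-+v_+)/2$ and $Q=(Q_-+Q_+)/2$.

LEMMA A1. *Up to errors $\tilde O(\delta^2)$,*

$$
\begin{gathered}
\Lambda(v-b)=\kappa(2Q+Q_0),\qquad\Lambda(v_0-b)=2\kappa Q+Q_0,\\
\Lambda(v_+-v_-)=(1-\kappa^4)(Q_+-Q_-).
\end{gathered}\tag{A1}
$$

*Moreover, for an absolute constant $\gamma>0$,*

$$
f(x_0)=\tfrac12(v+v_0)+\gamma(v-b)+O(|v_+-v_-|)+\tilde O(\delta^2/\Lambda). \tag{A2}
$$

*Proof.* On $[z-a,z+a]$ we have $\Lambda(f-b)=Q_-K_{z-a}+Q_0K_z+Q_+K_{z+a}+\tilde O(\delta^2)$. Evaluation at the centres gives (A1), because $K(2a)=\kappa^4=2\kappa-1$.

Put $1+\gamma=\exp(-a_0^2)\cosh(2aa_0)$. The function $\log\cosh(2as)-s^2$ is strictly concave in $s^2$ and vanishes at $s=0$ and $s=a$, so $\gamma>0$. We have $K(a_0+a)+K(a_0-a)=2\kappa(1+\gamma)$, and $h_0(z+a_0)=-1$ gives $K(a_0)=\kappa(1+\gamma)+(1-\kappa)/2$. Thus

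$$
\Lambda\{f(x_0)-b\}=(1+\gamma)\kappa(2Q+Q_0)+\tfrac12(1-\kappa)Q_0+O(|Q_+-Q_-|)+\tilde O(\delta^2).
$$

Substitution of (A1) gives (A2). $\square$

*Proof of Lemma 2.* The proof has four steps.

*Step 1: the fitted values at the clusters.* Assign level $-1$ to the middle output cluster and level $1$ to all other clusters. Let $e_i$ be the level of observation $i$, so that $e_i=1+h_0(x_i)+O(\delta^2)$. When each charge ranges over $G_{y_i}(e_i)$, the total charge of a cluster ranges over the following interval.

| Cluster | Interval | Reference total |
|---|---|---|
| Chain | $[-2r\pi,\ (6r^2+2)(1-\pi)-2r\pi]$ | $0$ |
| Outer | $[-2M\pi,\ \Lambda/(1-\kappa)+Mr(\pi^\dagger-\pi)]$ | $\Lambda/(1-\kappa)$ |
| Middle | $[1-3Mr\pi,\ 1-\pi]$ | $-2\Lambda/(1-\kappa)$ |

For the stated range of $\pi$, each reference total lies in its interval, at distance at least $\delta^{1/4}$ from both ends. Choose $q_i^\circ\in G_{y_i}(e_i)$ with these totals. Then $\sum q_i^\circ=0$ and $\|\sum q_i^\circ K_{x_i}-\Lambda h_0\|=\tilde O(\delta)$.

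By (3), $\sum(q_i-q_i^\circ)\{f(x_i)-e_i\}\le0$. The constant $b-1$ cancels from this sum. Multiplying by $\Lambda$ and writing $g=\Lambda(h-h_0)$, we obtain

$$
\|g\|^2\le\tilde O(\delta)\|g\|+\tilde O(\delta^2).
$$

Hence $\|g\|=\tilde O(\delta)$.

The Gram matrix of the centres is close to block diagonal, with an identity block and a fixed positive definite $3\times3$ block. Its least eigenvalue is therefore bounded below by an absolute positive constant. Consequently each total charge is within $\tilde O(\delta)$ of its reference total, and lies in the interior of its interval.

If $f$ exceeded the level at every observation of a cluster, the total charge would be at most the left end of the interval. If $f$ were below the level at every observation, the total would be at least the right end. Thus $f$ attains the level somewhere in the interval spanned by each cluster.

Put $\beta=\Lambda(b-1)$ and $U=\Lambda(f-1-h_0)=\beta+g$. By the reproducing property, $U'$ and $U''$ are $\tilde O(\delta)$ everywhere. It follows that

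$$
U=\tilde O(\delta^2)\quad\text{at all centres and all inputs.} \tag{A3}
$$

Since $\Lambda\ge\delta^{3/2}$, we have $f>0$ on the chain clusters. All their negative observations therefore have charge $-\pi$.

*Step 2: the first moments.* Let $\theta_\ell=\tilde O(\delta)$ be the total charge of chain cluster $\ell$, and let $D_\ell=\sum q_i(x_i-\ell L)$, the sum being over that cluster. Its positive observations share a charge of $2r\pi+\theta_\ell$, each taking between $0$ and $1-\pi$.

In a cluster of type (b), the extreme values of $D_\ell$ under these constraints arise by filling from the left or from the right. Before perturbation, the outermost observation then takes $1-\pi$, and the adjacent group of $3r^2$ can take all the remainder. The resulting moment is

$$
2r\pi\,\frac{\Delta}{2r}+(1-\pi)\Delta+\tilde O(\delta^2)=\Delta+\tilde O(\delta^2),
$$

and the perturbation changes the extreme values by $\tilde O(\delta^2)$. If $f$ is strictly increasing across the cluster, (2) forces filling from the left. If it is strictly decreasing, (2) forces filling from the right.

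For all $\ell\in I$ we may therefore write

$$
D_\ell=\delta(-\rho)^\ell w_\ell+\tilde O(\delta^2),
$$

where $w_0=\pi$, $w_{2t}\in[u_t^-,u_t^+]$ for $1\le t\le T$, and all other $w_\ell$ vanish. We take $w_{2t}=u_t^-$ when $f$ is strictly increasing across cluster $2t$, and $w_{2t}=u_t^+$ when it is strictly decreasing. Put $s_t=w_0+w_2+\dots+w_{2t}$.

*Step 3: propagation along the chain.* Let $A=(\rho^{(\ell-\ell')^2})_{\ell,\ell'\in I}$, whose eigenvalues lie in $[1/2,2]$. Define

$$
W(x)=\sum_{\ell\in I}\{\tilde\theta_\ell K(x-\ell L)-\delta(-\rho)^\ell w_\ell K'(x-\ell L)\},
$$

where $\tilde\theta$ is determined by $W(\ell L)=0$ for $\ell\in I$. Taylor expansion of (2) about the centres, together with (A3), gives

$$
\theta=\tilde\theta-\beta A^{-1}\mathbf 1+\tilde O(\delta^2),\qquad U'(\ell L)=W'(\ell L)+\tilde O(|\beta|+\delta^2)\quad(\ell\in I). \tag{A4}
$$

In the weighted norm $\max_\ell|y_\ell|(4\rho)^{-|\ell|}$, the off-diagonal part of $A$ has operator norm at most $2\sum_{d\ge1}\rho^{d^2}(4\rho)^{-d}\le2/3$. The right-hand side of the system defining $\tilde\theta$ is $\tilde O(\delta)$ in the same norm. Hence $\tilde\theta_\ell=\tilde O(\delta\rho^{|\ell|})$, and consequently

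$$
W(\ell L)=\tilde O(\delta\rho^{|\ell|})\quad\text{uniformly in }\ell\in\mathbb Z. \tag{A5}
$$

Write $\tilde\theta_\ell=\delta(-\rho)^\ell\tau_\ell$, so that $\tau_\ell=\tilde O(1)$, and set $\tau_\ell=w_\ell=0$ outside $I$. For every integer $\ell$,

$$
\begin{aligned}
W(\ell L)&=\delta(-\rho)^\ell\sum_{d\in\mathbb Z}(-1)^d\rho^{d^2-d}(\tau_{\ell-d}+2Ld\,w_{\ell-d}),\\
W'(\ell L)&=\delta(-\rho)^\ell\sum_{d\in\mathbb Z}(-1)^d\rho^{d^2-d}\{-2Ld\,\tau_{\ell-d}+(2-4L^2d^2)w_{\ell-d}\}.
\end{aligned}
$$

In each sum, the terms with $d\notin\{0,1\}$ total $\tilde O(\rho^2)$. For $\ell\in I$, the first identity gives $\tau_\ell=\tau_{\ell-1}+2Lw_{\ell-1}+\tilde O(\rho^2)$. Thus $\tau_\ell=2L\sum_{\ell'<\ell}w_{\ell'}+\tilde O(\rho^2)$. Since $w_\ell=0$ for odd $\ell$, substitution yields

$$
W'(2tL)=2\delta\rho^{2t}\{w_{2t}+cs_{t-1}+\tilde O(\rho^2)\}\qquad(1\le t\le T), \tag{A6}
$$

$$
W\{(J+1)L\}=-2L\delta\rho^{J+1}\{s_T+\tilde O(\rho^2)\}. \tag{A7}
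$$

*Step 4: the intercept.* As $K'$ is odd,

$$
\sum_{\ell\in\mathbb Z}W(\ell L)=\Theta\sum_{\ell\in I}\tilde\theta_\ell,\qquad\Theta=\sum_{d\in\mathbb Z}\rho^{d^2}\in[1,2].
$$

On the left, the terms with $\ell\in I$ vanish, the term with $\ell=J+1$ is (A7), and all others have $|\ell|\ge J+2$. By (A5),

$$
\sum_{\ell\in I}\tilde\theta_\ell=-(2L/\Theta)\,\delta\rho^{J+1}\{s_T+\tilde O(\rho)\}.
$$

By (A1) and (A3), the output clusters have total charge $-\beta/\kappa+\tilde O(\delta^2)$. All the charges sum to zero, so (A4) gives

$$
\beta=-\frac{2L}{\Theta E}\,\delta\rho^{J+1}\{s_T+\tilde O(\rho)\},\qquad E=\mathbf 1^{\mathrm T}A^{-1}\mathbf 1+\kappa^{-1}\in[1,10L]. \tag{A8}
$$

By (A4), (A6), (A8) and the bound on $U''$, throughout cluster $2t$ we have

$$
\Lambda f'=2\delta\rho^{2t}\{w_{2t}+cs_{t-1}+\tilde O(\rho)\}.
$$

Step 2 now provides an $\eta=\tilde O(\rho)$ such that $w_{2t}=u_t^-$ if $w_{2t}+cs_{t-1}>\eta$, and $w_{2t}=u_t^+$ if $w_{2t}+cs_{t-1}<-\eta$. In these two cases, $w_{2t}$ is the projection of $-cs_{t-1}$ on $[u_t^-,u_t^+]$. In the remaining case it is within $\eta$ of that projection.

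Hence $|s_t-\phi_t(s_{t-1})|\le\eta$. Each $\phi_t$ has Lipschitz constant at most $c$, and $s_0=\pi$, so $s_T=F(\pi)+\tilde O(\rho)$.

Finally, (A2) and (A3) give $\Lambda f(x_0)=-\gamma\beta+\tilde O(\delta^2)$. By (A8), $f(x_0)=H\{F(\pi)+\tilde O(\rho)\}$ with $B=2L\gamma/(\Theta E)\ge\gamma/10$. $\square$

*Proof of Lemma 3.* At $\pi=1$, every minimizer is a constant at most $-1$, so suppose that $\pi<1$. By (2), $\|h\|\le1/\lambda$. Also $|b|\le1+\|h\|$, since otherwise the charges could not sum to zero. Thus $f$ and $f'$ are $\tilde O(1)$.

Write $\approx$ and $\lesssim$ for equality and inequality up to $\tilde O(\delta^{1/2})$. Pair the observations of the two outer clusters by label. Then (3) gives $(Q_+-Q_-)(v_+-v_-)\le\tilde O(\delta^2)$. With Lemma A1, this yields

$$
v_+\approx v_-,\qquad f(x_0)\approx\tfrac12(v+v_0)+\gamma(v-b),\qquad v_0-v\approx(1-\kappa)Q_0/\Lambda. \tag{A9}
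$$

Let $\pi^\ddagger=(6r^2+2)/(6r^2+2r+2)$, the largest proportion of positive observations in any cluster.

*Case 1: $\pi\ge\pi^\ddagger$.* We can choose $q_i^\circ\in G_{y_i}(-1)$ summing to zero on every cluster. By (2) and (3),

$$
\Lambda\|h\|^2=\sum q_i\{f(x_i)+1\}\le\sum q_i^\circ\{f(x_i)+1\}=\tilde O(\delta).
$$

Hence $f\approx b$ everywhere, and $Q_0\approx0$ by (A9). If $f>-1$ throughout the middle cluster, then $Q_0\le1-3Mr\pi$, a contradiction. Therefore $f(x_0)\lesssim-1$.

*Case 2: $\pi<\pi^\ddagger$.* We can choose $q_i^\circ\in G_{y_i}(1)$ summing to zero on every chain cluster. By (3), the sum of $q_i\{f(x_i)-1\}$ over the chain is at most $\tilde O(\delta)$. This sum equals

$$
(b-1)\sum_{\rm chain}q_i+\Lambda^{-1}\Big\|\sum_{\rm chain}q_iK_{x_i}\Big\|^2+\tilde O(\delta^2).
$$

By (A1), the chain has total charge $-(2Q+Q_0)=\Lambda(b-v)/\kappa+\tilde O(\delta^2)$. Hence $(b-1)(b-v)\le\tilde O(\delta)$, and so

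$$
\min(v,1)\lesssim b\lesssim\max(v,1).
$$

Suppose that $f>1$ throughout both outer clusters. Then $b\lesssim v$, and (A1) gives $2Q+Q_0\gtrsim0$. But (2) gives $2Q+Q_0\le1-4M\pi$, a contradiction. Therefore $v\lesssim1$, and $v\lesssim b\lesssim1$.

Suppose next that $f>-1$ throughout the middle cluster. Then $Q_0\le1-3Mr\pi$. Since $\Lambda\le M/3$ and $\pi\ge5/8$, (A9) gives $v_0\lesssim v-3\lesssim-2$, again a contradiction. Therefore $v_0\lesssim-1$, and (A9) gives

$$
f(x_0)\lesssim(v-1)/2 .
$$

If $v\le0$, the result follows. Otherwise $f>-1$ on the outer clusters, so $Q\le\Lambda/(1-\kappa)-Mr(\pi-\pi^\dagger)$. On the other hand, (A1) gives

$$
2(1-\kappa)Q/\Lambda\approx(v-b)/\kappa+b-v_0\gtrsim2-(1-v)/\kappa .
$$

Together these imply

$$
1-v\gtrsim2\kappa(1-\kappa)(Mr/\Lambda)(\pi-\pi^\dagger)\ge\delta^{1/4}.
$$

Thus $f(x_0)\le-\delta^{1/4}/2+\tilde O(\delta^{1/2})<0$. $\square$

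*Proof of Theorem 1.* Take $r=\lceil3/\epsilon\rceil\le4/\epsilon$. Then $[\epsilon,1-\epsilon]\subset[1/r,1-3/r]$ and $\epsilon/120\le1/(30r)$. Put $T=\max(2N+3,T_0)$ and $L=\max(T,2^k)$, with $T_0\ge r$ large. Since $\lfloor2\log_2L\rfloor>k$, every $j$ satisfies the digit condition of Lemma 1.

Lengthen the programme of that lemma to $T$ steps and form the sample of § 5.2. Its size is at most $C_\epsilon N$ and does not depend on $\delta$. For small $\lambda_0$ we may therefore take $\delta=(n\lambda_0)^{2/3}$. Since $\mu\ge L^{-5L}\ge4\rho^{1/2}$, Lemmas 1 and 2 give

$$
\Phi(j)\hat f_{\pi_j}(x_0)\ge H\mu/4>0 .
$$

At $\lambda=\lambda_0$ we have $H=B\delta^{-1/2}\rho^{J+1}\ge B/\rho$, so $H\mu/4\ge1$. Moving the inputs by less than $\delta^2/2$ makes them distinct and leaves room for further perturbation. $\square$

*Proof of Corollary 1.* Apply Theorem 1 to a circuit with $k+2$ inputs that returns the last digit. The signs alternate on the $2^{k+1}+1$ grid points in $[1/4,3/4]$. An interval on which $\hat f_\pi(x_0)$ is affine contains at most two of these points. $\square$

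*Proof of Corollary 2.* Every Boolean function of $k$ variables has a circuit of size $O(2^k/k)$ (Lupanov, 1958). For large $m$, Theorem 1 thus realizes the sequence with a sample of size at most $m$. Some multiple of this size lies in $[m^2,(m+1)^2)$, and replicating the whole sample leaves (1) unchanged. $\square$

*Proof of Theorem 2.* Let $V(\pi)$ be the minimum of (1). Comparison with $f=\pm1$ gives $V(\pi)\le2\min(\pi,1-\pi)$. With $f=\hat f_\pi$ held fixed, (1) is a nonnegative affine function of the weight on $[0,1]$, equal to $V(\pi)$ at $\pi$. Its slope $d(\pi)$ therefore lies in $[-2,2]$ for $0<\pi<1$.

Let $0<\pi<\pi'<1$, with minimizers $f=b+h$ and $\bar f=\bar b+\bar h$. Adding the strong convexity inequalities for the two problems gives

$$
\lambda\|\bar h-h\|^2\le(\pi'-\pi)\{d(\pi)-d(\pi')\}. \tag{A10}
$$

We claim that $\bar f(x_i)\le f(x_i)$ for some $i$. Let $A_+$ and $A_-$ be the sums of $|q_i|/S(y_i)$ over the positive and negative classes at $\pi$, and define $\bar A_\pm$ likewise at $\pi'$. If the claim fails, (2) gives $\bar A_+\le A_+$ and $\bar A_-\ge A_-$. Then

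$$
\pi'A_-\le\pi'\bar A_-=(1-\pi')\bar A_+\le(1-\pi)A_+=\pi A_- .
$$

Hence all the charges at $\pi$ vanish. This makes $f$ a constant with $y_if\ge1$ for every $i$, which is impossible when both classes are present.

For the index $i$ in the claim,

$$
\bar f(x)-f(x)\le\langle\bar h-h,K_x-K_{x_i}\rangle\le2^{1/2}\|\bar h-h\| .
$$

Apply this and (A10) to consecutive weights, sum, and use the Cauchy–Schwarz inequality. The increments of the weight total at most $1$, and the decrements of $d$ total at most $4$. $\square$

*Proof of Theorem 3.* Let $r$ be the power of two in $[2/\epsilon,4/\epsilon)$. Consider a conjunctive normal form in $\nu$ variables, where we may assume that $\nu$ is large.

Encode an assignment as follows. Begin with the $\log_2r$ binary digits of $r-4$. Then list the values of the variables in blocks of length $\lceil\log_2\nu\rceil$, the last possibly shorter, with the digits $01$ before each block. The encoding has length $k=\nu+O(\nu/\log\nu)$, and its runs of equal digits have length at most $\lceil\log_2\nu\rceil+2$. With $m=2^k$, it represents an integer $j$ such that $1-4/r\le j/m<1-3/r$.

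Let $\Phi$ be a circuit of polynomial size $N$ that accepts exactly the encodings of satisfying assignments. Take $L=T=\max(2N+3,T_0)$. Since $L\ge\nu$, every encoding satisfies the digit condition of Lemma 1.

Form the sample of § 5.2 with $\delta=2^{-8JL^2}$, rounding the inputs and $x_0$ to dyadic rationals within $\delta^2$. These numbers have $O(T^3)$ digits. They can be computed in polynomial time, because they involve only elementary functions and the fixed simple roots $\kappa$ and $a_0$. Condition (5) holds, and $\mu\ge4\rho^{1/2}$.

We check that Lemmas 2 and 3 cover all grid points in $[1/r,1]$. We have

$$
|\pi^\dagger-j/m|=\frac{\Lambda}{Mr}\left|\frac{Mr}{\Lambda}\Big(1-\frac2r-\frac jm\Big)-\frac1{1-\kappa}\right| .
$$

The first term inside the modulus is rational, with denominator $\tilde O(1)$, because $\lambda$ is a fixed rational and $m\le2^T$. The second is a cubic irrational. By Liouville's inequality, its distance from any rational with denominator $D$ is at least a positive constant times $D^{-3}$. Hence $|\pi^\dagger-j/m|\ge L^{-CT}>\delta^{1/4}$, as required.

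If the formula is unsatisfiable, Lemmas 1–3 show that every label at a grid point in $[1/r,1]$ is negative. As $1/r$ is a grid point, $\hat p(x_0)\le1/r$. If the formula is satisfiable, Lemmas 1 and 2 give $\pi^*\ge1-4/r$, so $\hat p(x_0)\ge1/2-2/r$.

The two cases are separated by $1/2-3/r>2(1/4-\epsilon)$. An approximation within $1/4-\epsilon$ therefore decides satisfiability, proving (i).

For each fixed clause width, the constructed input has length polynomial in $\nu$, and $m=2^{\nu+o(\nu)}$. An algorithm as in (ii), with $\eta<1$ without loss of generality, would decide satisfiability in time $O\{2^{(1-\eta/2)\nu}\}$ for every width. This contradicts the hypothesis. $\square$
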